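\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{The Price of Priorities: Worst-Case Optimal Resource Allocation\\ for Largest Deficit First Prioritization}
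\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft real-time applications that share compute and communication resources can be managed in two layers. One layer ranks the users, typically by Largest Deficit First (LDF). The other allocates the resources and sees only the current ranking. This paper asks how much capacity is lost to the layering itself, when the allocation layer is designed as well as possible. For $n$ users let $\kappa_n=\sum_{k=1}^n(\sqrt{k}-\sqrt{k-1})^2\approx 1+\frac14\ln n$. We first show that, on every compact, convex and downward closed capacity region, proportional fairness with rank-dependent weights gives LDF an efficiency ratio of at least $1/\kappa_n$. We then show that this constant is exact for every $n$, if requirements may be bursty and ties are broken arbitrarily: there is a system in which no allocation layer does better under LDF. With constant requirements the same limit binds every prioritization policy, provided the allocation layer has monotone or exchangeable expected payoffs. When each user interferes with fewer than $\Delta$ others, the best guarantee for LDF in the bursty model is $(4+o(1))/\ln\Delta$, uniformly in the number of users, whereas greedy allocation can fall to $2/\Delta$. Optimal designs for symmetric systems, a monotone design and a bound on the deficits are also given.
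\end{abstract}

\section{Introduction}
\label{sec_intro}

Video processing, virtualized base stations and networked control loops produce work periodically, and late work is of no use to them. They can nevertheless absorb some missed deadlines. Their Quality of Service (QoS) is therefore specified as a long-run average, such as a fraction of tasks completed on time. When many such applications share processors, links and a power budget, the operator has to meet all of these averages at once.

Du and de Veciana \cite{DdV16} study a general architecture that splits this problem in two:
\begin{enumerate}
\item a \emph{prioritization policy} tracks each user's QoS deficit and ranks the users in every period;
\item a \emph{resource allocation mechanism} receives the ranking, and nothing else, and operates the resources.
\end{enumerate}
Neither layer needs the other's knowledge. The Largest Deficit First (LDF) policy sorts deficits and knows nothing about the resources. The mechanism knows the resources, but not the requirements or the history.

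The analysis in \cite{DdV16} takes the mechanism as given and compares LDF with the best policy for that mechanism. The design of the mechanism is left aside. An operator, however, pays for the resources and cares about what the two layers deliver together. This raises two questions. Given arbitrary resources, can one always build a mechanism on which LDF works well? How much capacity must be lost because only a ranking passes between the layers? Serving users greedily in priority order does not answer the first question, since with $n$ users it can lose all but a fraction $4/n$ of the capacity.

We answer both questions with a single sequence,
\begin{equation}
\label{eq_kappa}
\kappa_n=\sum_{k=1}^n\bigl(\sqrt{k}-\sqrt{k-1}\bigr)^2\approx 1+\tfrac14\ln n .
\end{equation}
The fraction $1/\kappa_n$ of the capacity can be guaranteed in every system. If the guarantee is to cover bursty requirements and arbitrary tie-breaking, no larger fraction can. This bound plays the role for LDF that the utilization bound of Liu and Layland \cite{LiL73} plays for fixed-priority scheduling of a single processor.

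\medskip\noindent{\bf\em Related Work. }
LDF is optimal for a single resource with geometric workloads \cite{HoK12}. For interfering links, the analysis of LDF and of Longest Queue First (LQF) has centered on the greedy mechanism. The authors of \cite{DiW06} introduce local pooling as a sufficient condition for its optimality. The work in \cite{JLS07} identifies its efficiency ratio with the local pooling factor, using bursty arrivals that keep the longest queues level. We adapt that construction in Lemma~\ref{lem_certificate}. Real-time traffic is treated in \cite{KWJ13} and static priorities in \cite{LiN11}. The authors of \cite{LBX11} give larger stability regions for LQF and discuss graphs whose pooling factor is $4/n$.

The closest work is \cite{DdV16}, whose model and inner bound we use. Its companion \cite{DdV16b} designs mechanisms for identical cores, for workloads that are new better than used in expectation. To our knowledge, neither a logarithmic guarantee for LDF on general resources nor a matching limit on all mechanisms was previously known.

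If the allocation layer sees the deficits themselves, no capacity need be lost. One can use max weight \cite{TaE92}, or proportional fairness \cite{KMT98} with backlogs as weights \cite{BoM01}. Our Lyapunov coefficients, which are reciprocals of the requirements, come from the latter analysis. The authors of \cite{XuZ20} study the capacity lost when an allocator observes the queues through a noisy channel. Their encoder may be designed freely, whereas here the message is a priority order.

Related ideas appear for other objectives. Rank-dependent sharing is used in flow-time scheduling \cite{IKMP14}, and logarithmic speed suffices for constant competitive flow time on packing polytopes \cite{JLZ}. Logarithmic factors also arise when all sums of the smallest coordinates of an allocation are approximated at once \cite{GoM06}. These works do not consider the throughput of an allocator restricted to a ranking.

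\medskip\noindent{\bf\em Our Contributions. }
First, we introduce \emph{rank-weighted proportional fairness} (RPF), which gives the user of rank $k$ the weight $(\sqrt{k}-\sqrt{k-1})^2$. Under RPF, every weighted LDF policy has efficiency ratio at least $1/\kappa_n$ on every compact, convex and downward closed capacity region. No pooling or monotonicity condition is needed. The ratio exceeds one half for up to 54 users.

Second, we prove that $1/\kappa_n$ is exact, by finding the best mechanism for every symmetric system. The converse has two forms. One covers all mechanisms under LDF, with bursty requirements and arbitrary tie-breaking. The other covers all prioritization policies, including max weight, with constant requirements. It applies to mechanisms that satisfy either of two conditions of \cite{DdV16}, monotonicity in payoffs or exchangeable expected payoffs. We do not settle the case of constant requirements for mechanisms that satisfy neither.

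Finally, we show that the loss is governed by the local density of interference. If each user interferes with fewer than $\Delta$ others, the best guarantee for LDF in the bursty model is $(4+o(1))/\ln\Delta$, however large the system. We also show that every system has a monotone mechanism with ratio at least $1/(1+\ln n)$.

\medskip\noindent{\bf\em Paper Organization. }
Section~\ref{sec_model} sets up the model, and Section~\ref{sec_analysis} presents the main results. Section~\ref{sec_examples} works through examples. Section~\ref{sec_practical} considers deficit sizes, computation and ties, and Section~\ref{sec_conclusion} concludes. The longer proofs are in the Appendix.

\section{System Model}
\label{sec_model}

We follow the model of \cite{DdV16}, except that the mechanism is now a design variable and requirements may vary over time.

\subsection{Resources and Priority-Based Mechanisms}

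The users are $N=\{1,\dots,n\}$ and the periods are $t=1,2,\dots$. We write $\vx\preceq\vy$ for coordinatewise inequality, and $\vx\succ\zero$ if all coordinates of $\vx$ are positive. For $S\subseteq N$, the vector $\vx^S$ agrees with $\vx$ on $S$ and is zero elsewhere.

An \emph{action} is a rule for operating the resources during one period. It yields a random vector of QoS payoffs in $[0,v]^n$ which, given the action, is independent of the past.

\begin{definition}
The {\bf capacity region} $K$ of a system is the set of expected payoff vectors of its actions. We assume throughout that $K$ is compact and convex, contains a vector $\succ\zero$, and is downward closed, i.e., $\zero\preceq\vx\preceq\vy\in K$ implies $\vx\in K$.
\end{definition}

Convexity says that actions can be randomized, and downward closure says that tasks can be dropped. The \emph{load} of a vector $\vx\succeq\zero$ is $\|\vx\|=\min\{c\ge0 \mid \vx\in cK\}$. It is monotone, positively homogeneous and subadditive.

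A \emph{priority decision} $\vd=(d_1,\dots,d_n)$ lists the users from highest to lowest priority, and $D$ is the set of all decisions. We let $T_k(\vd)=\{d_1,\dots,d_k\}$ be the top $k$ users, and $S_i(\vd)$ the set of users ranked above user $i$. We let $D(S)$ be the set of decisions with $T_{|S|}(\vd)=S$.

\begin{definition}
A {\bf mechanism} $M$ assigns an action to each $\vd\in D$. The expected payoff vector of that action is denoted by $\vp(\vd)\in K$.
\end{definition}

A mechanism may be tailored to the system in any way. It does not depend on the requirements or on earlier periods. Two classes of mechanisms will be of special interest.

\begin{definition}
A mechanism is {\bf monotone} if $S_i(\vd)\subseteq S_i(\vd')$ implies $p_i(\vd)\ge p_i(\vd')$. It is {\bf neutral} if $p_{\phi(i)}(\phi(d_1),\dots,\phi(d_n))=p_i(\vd)$ for all $i$ and $\vd$ and every permutation $\phi$ of the users that leaves $K$ invariant.
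\end{definition}

The first condition is the \emph{monotonicity in payoffs} of \cite{DdV16}. The second says that the mechanism respects the symmetries of the resources. We call $K$ \emph{symmetric} if it is invariant under all permutations. In that case neutrality means that $p_{d_k}(\vd)$ depends only on $k$, which is the property of \emph{exchangeable expected payoffs} in \cite{DdV16}.

\subsection{Requirements and Efficiency Ratios}

In period $t$ a prioritization policy picks $\vd(t)$, the mechanism delivers payoffs $\vV(t)$, and the users accrue requirements $\vQ(t)\succeq\zero$. The deficits start at $\vX(0)=\zero$ and evolve as
\begin{equation}
\label{eq_deficit}
X_i(t)=\bigl[X_i(t-1)+Q_i(t)-V_i(t)\bigr]^+ .
\end{equation}
Given $\vw\succ\zero$, the \emph{$\vw$-LDF policy} picks a decision $\vd(t)$ that lists the users in nonincreasing order of $w_iX_i(t-1)$. Ties are broken arbitrarily.

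\begin{definition}
A {\bf requirement process} of rate $\vq$ is a uniformly bounded sequence $\vQ(t)$ whose time average converges to $\vq$ almost surely. Here $\vQ(t)$ may depend on the history up to and including period $t$. The requirement is {\bf constant} if $\vQ(t)=\vq$ for all $t$. It is {\bf fulfilled} if $\vX(t)/t\to\zero$ almost surely.
\end{definition}

Constant requirements are the setting of \cite{DdV16}. By \emph{bursty} requirements we mean general requirement processes, as in the analysis of LQF in \cite{JLS07}.

The strong law for bounded martingale differences gives
\begin{equation}
\label{eq_slln}
\sum_{s\le t}\bigl(\vV(s)-\vp(\vd(s))\bigr)=o(t)\qquad\text{almost surely.}
\end{equation}
Also $\vX(t)\succeq\sum_{s\le t}(\vQ(s)-\vV(s))$. So under any policy, the rate of a fulfilled requirement lies in
\[
C_M=\bigl\{\vq\succeq\zero \mid \vq\preceq\vx\text{ for some }\vx\in\mathrm{Conv}\{\vp(\vd)\mid\vd\in D\}\bigr\}\subseteq K .
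\]

\begin{definition}
The {\bf efficiency ratio} $\gamma_{\vw}(M)$ of a mechanism $M$ is the supremum of all $\gamma$ such that $\vw$-LDF fulfills every requirement process with rate in $\gamma K$, however ties are broken. The {\bf ideal efficiency ratio} is $\bar\gamma(M)=\max\{\gamma\mid\gamma K\subseteq C_M\}$.
\end{definition}

No prioritization policy can fulfill a larger fraction of $K$ than $\bar\gamma(M)$, even for constant requirements. In particular $\gamma_{\vw}(M)\le\bar\gamma(M)$, and the efficiency of $\vw$-LDF for constant requirements lies between the two. Both ratios are measured against $K$. The ratio in \cite{DdV16} is measured against $C_M$, and so does not count the capacity that the mechanism gives away.

\subsection{Example: A Power-Limited Multi-Core Processor}
\label{sub_multicore}

Each user has its own core and generates one task per period of unit length, with a workload uniform on $[0,1]$. The payoff is $1$ if the task completes. At the start of a period the system chooses a set $S$ of cores to run for that period at a common speed. A core's power is the square of its speed, and the total budget is $1$. So each active task completes with probability $1/\sqrt{|S|}$. The capacity region, denoted by $K^*_n$, is the downward closed convex hull of
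\[
\bigl\{\one^S/\sqrt{|S|} \;\bigm|\; \emptyset\ne S\subseteq N\bigr\}.
\]
This will turn out to be a worst system for priority-based allocation.

\subsection{Example: Networks with Local Interference}

In a large network, each user may compete with only a few others.

\begin{definition}
A graph on $N$ is an {\bf interference graph} for $K$ if $\vx+\vy\in K$ whenever $\vx,\vy\in K$ have disjoint supports that are not joined by an edge. A system is {\bf $\Delta$-local} if it has an interference graph in which every user has fewer than $\Delta$ neighbors.
\end{definition}

If $K$ is given by linear resource constraints, one may join users that have a resource in common. If $K$ is the convex hull of the independent sets of a wireless conflict graph, one may use that graph. Every system with $n$ users is $n$-local.

\section{Performance Analysis}
\label{sec_analysis}

We shall repeatedly use the following consequence of summation by parts:
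\begin{equation}
\label{eq_abel}
c_1\ge\dots\ge c_n\ge0\ \text{ and }\ \sum_{j\le k}a_j\ge0\text{ for all }k
\quad\Longrightarrow\quad \sum_{j=1}^n c_ja_j\ge0 .
\end{equation}
Our guarantees are obtained through the inner bound of \cite{DdV16}, which we need for bursty requirements.

\begin{lemma}
\label{lem_inner}
Suppose that $\vq\succeq\zero$ and $\va\succ\zero$ satisfy
\begin{equation}
\label{eq_inner}
\sum_{i\in T_k(\vd)}\alpha_i\bigl(p_i(\vd)-q_i\bigr)\ge0\qquad\text{for all }\vd\in D\text{ and all }k .
\end{equation}
Then every $\vw$-LDF policy fulfills every requirement process whose rate is dominated by $\vq$.
\end{lemma}

\noindent Appendix~\ref{app_inner} gives the proof.

\subsection{Rank-Weighted Proportional Fairness}

Condition (\ref{eq_inner}) asks one allocation to serve every top set $T_k(\vd)$ well, without knowing $\vq$ or which value of $k$ matters. Let
\[
u_k=\sqrt{k}-\sqrt{k-1},\qquad\text{so that}\qquad u_1>u_2>\cdots,\qquad\sum_{j\le k}u_j=\sqrt{k},\qquad\kappa_n=\sum_{k\le n}u_k^2 .
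\]

\begin{definition}
The {\bf rank-weighted proportional fair (RPF)} mechanism is given by
\[
\vp(\vd)=\argmax_{\vx\in K}\ \sum_{k=1}^n u_k^2\ln x_{d_k}.
\]
\end{definition}

The weights are $1,\ 0.172,\ 0.101,\ 0.072,\dots$ and decay like $1/(4k)$. The maximizer is strictly positive and unique, and uniqueness implies that RPF is neutral.

\begin{theorem}
\label{thm_rpf}
In every system with $n$ users, and for every $\vw\succ\zero$,
\[
\gamma_{\vw}(\mathrm{RPF})\ge 1/\kappa_n .
\]
\end{theorem}

\begin{proof}
Fix $\vd$ and write $\vp=\vp(\vd)$. For $\vy\in K$, the derivative of the objective at $\vp$ in the direction $\vy-\vp$ is nonpositive, so
\begin{equation}
\label{eq_foc}
\sum_{j=1}^n u_j^2\,\frac{y_{d_j}}{p_{d_j}}\le\kappa_n .
\end{equation}
If moreover $\vy\succ\zero$, the Cauchy--Schwarz inequality gives, for every $k$,
\begin{equation}
\label{eq_prefix}
k=\Bigl(\sum_{j\le k}u_j\Bigr)^2
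\le\Bigl(\sum_{j\le k}u_j^2\frac{y_{d_j}}{p_{d_j}}\Bigr)\Bigl(\sum_{j\le k}\frac{p_{d_j}}{y_{d_j}}\Bigr)
\le\kappa_n\sum_{i\in T_k(\vd)}\frac{p_i}{y_i}.
\end{equation}
This is (\ref{eq_inner}) with $\vq=\vy/\kappa_n$ and $\alpha_i=1/y_i$. For $\gamma<1/\kappa_n$, every vector in $\gamma K$ is dominated by $\vy/\kappa_n$ for some strictly positive $\vy\in K$. Lemma~\ref{lem_inner} completes the proof.
\end{proof}

The proof also explains the weights. General weights $c_j$ give the top $k$ users the guarantee $(\sum_{j\le k}\sqrt{c_j})^2/(k\sum_jc_j)$, and $c_j=u_j^2$ makes this the same for all $k$.

To evaluate the bound, note that for $k\ge2$,
\begin{equation}
\label{eq_tanh}
u_k^2=\frac{\sqrt{k}-\sqrt{k-1}}{\sqrt{k}+\sqrt{k-1}}=\tanh\Bigl(\frac14\ln\frac{k}{k-1}\Bigr)\le\frac14\ln\frac{k}{k-1}.
\end{equation}
Since $\tanh s\ge s-s^3/3$ for $s\ge 0$, the errors in (\ref{eq_tanh}) sum to at most $(\ln^32+\sum_{i\ge2}i^{-3})/192<0.003$. Hence $0\le 1+\frac14\ln n-\kappa_n<0.003$. Table~\ref{tab_kappa} lists some values.

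\begin{table}[h]
\centering
\caption{The efficiency ratio guaranteed by RPF, rounded down.}
\label{tab_kappa}
\smallskip
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
$n$ & 2 & 5 & 10 & 50 & 100 & 1000 & $10^6$\\
\hline
$1/\kappa_n$ & 0.85 & 0.71 & 0.63 & 0.50 & 0.46 & 0.36 & 0.22\\
\hline
\end{tabular}
\end{table}

\subsection{Optimal Mechanisms for Symmetric Systems}

For symmetric $K$ the design problem can be solved exactly. Define
\[
h_k=\max_{\vx\in K}\,(x_1+\dots+x_k),\qquad
\theta(K)=\max_{\vx\in K}\ \min_{1\le k\le n}\frac{x_1+\dots+x_k}{h_k}.
\]
Thus $h_k$ is the largest total payoff of $k$ users, and $\theta(K)$ measures how closely one allocation can approach all these totals together.

\begin{theorem}
\label{thm_symmetric}
Suppose that $K$ is symmetric, and let $\vw\succ\zero$.
\begin{enumerate}
\item[(a)] There is a neutral and monotone mechanism with $\gamma_{\vw}(M)=\theta(K)$.
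\item[(b)] Every mechanism has $\gamma_{\vw}(M)\le\theta(K)$.
\item[(c)] Every mechanism that is neutral or monotone has $\bar\gamma(M)\le\theta(K)$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app_symmetric}. Part (b) is the main one. A mechanism consists of $n!$ unrelated vectors and may favor different users in each, so we cannot assume that it is symmetric. We begin by showing that an efficient mechanism comes with a price vector for every set of users.

\begin{lemma}
\label{lem_certificate}
Consider any system, and let $0<\gamma<\gamma_{\vw}(M)$. For every nonempty $S\subseteq N$ there is a vector $\vb(S)\succeq\zero$, vanishing outside $S$, such that
\[
\langle\vb(S),\vx\rangle\le1\quad\text{for all }\vx\in K,
\qquad
\langle\vb(S),\vp(\vd)\rangle\ge\gamma\quad\text{for all }\vd\in D(S).
\]
\end{lemma}

\noindent Appendix~\ref{app_certificate} gives the proof. We then build one bad decision, from the lowest priority upwards. We accumulate the price vector of the unplaced users until one of them reaches a prescribed level, and that user takes the lowest free rank. However asymmetric the prices are, the accumulated vector is a permutation of the prescribed levels. A counting argument shows that asymmetry cannot reduce the total weight of the accumulated prices.

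\subsection{The Price of Priorities}

We can now determine the worst-case efficiency of the architecture.

\begin{theorem}
\label{thm_price}
For every $n$ and every $\vw\succ\zero$,
\[
\min_{\text{systems}}\ \sup_{M}\ \gamma_{\vw}(M)
\;=\;\frac1{\kappa_n}\;=\;
\min_{\text{systems}}\ \sup_{M\text{ neutral}}\ \bar\gamma(M),
\]
where the minima are over systems with $n$ users. Both are attained by the system of Section~\ref{sub_multicore}.
\end{theorem}

\begin{proof}
RPF is neutral, so by Theorem~\ref{thm_rpf} both suprema are at least $1/\kappa_n$ in every system. By Theorem~\ref{thm_symmetric}(b) and (c), it remains to show that $\theta=\theta(K_n^*)$ is at most $1/\kappa_n$.

Any $m$ of the numbers $u_j$ sum to at most $\sqrt m$. Hence $\langle\vu,\vx\rangle\le1$ holds for each vector $\vx=\one^S/\sqrt{|S|}$, and therefore on all of $K_n^*$. In this system $h_k=\sqrt k$. So a vector $\vx$ attaining $\theta$ satisfies $\sum_{j\le k}(x_j-\theta u_j)\ge0$ for all $k$. Applying (\ref{eq_abel}) with $c_j=u_j$ gives
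\[
1\ge\langle\vu,\vx\rangle\ge\theta\sum_ju_j^2=\theta\kappa_n .\qedhere
\]
\end{proof}

The first equality says that no mechanism improves on the worst-case guarantee of RPF under LDF. The second concerns neutral mechanisms. For these the guarantee does not improve even if requirements are constant and LDF is replaced by a policy with full knowledge of the system.

\subsection{Monotone Mechanisms}

RPF need not be monotone, since a user's payoff may depend on the order of the users below it. Insisting on monotonicity costs at most a further factor of four in the worst case.

Let $s_i=\max_{\vx\in K}x_i$ be the largest payoff of user $i$, and let $g(S)=\|\vs^S\|$. Consider the mechanism
\begin{equation}
\label{eq_monotone}
p_i(\vd)=\frac{s_i}{(1+\ln n)\,g\bigl(S_i(\vd)\cup\{i\}\bigr)} .
\end{equation}
Up to the factor $1+\ln n$, each user receives what it would get if it and the users above it were all slowed down in the same proportion.

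\begin{theorem}
\label{thm_monotone}
In every system, (\ref{eq_monotone}) defines a monotone mechanism with $\gamma_{\vw}(M)\ge1/(1+\ln n)$ for all $\vw\succ\zero$. In the system of Section~\ref{sub_multicore}, every monotone mechanism has $\bar\gamma(M)\le1/\kappa_n$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app_monotone}. So for monotone mechanisms and constant requirements, the principal setting of \cite{DdV16}, the best worst-case ratio is $\Theta(1/\ln n)$. This holds under LDF and under an optimal prioritization policy alike.

\subsection{Systems with Local Interference}

The bound $1/\kappa_n$ tends to zero as the system grows. When interference is local, $n$ can be replaced by the size of a neighborhood.

\begin{theorem}
\label{thm_local}
Consider a $\Delta$-local system with any number of users, and let $\vw\succ\zero$.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1)$,
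\[
\gamma_{\vw}(\mathrm{RPF})\ge\frac{(1-\epsilon)^2}{1+\frac12\ln(\Delta/\epsilon)} .
\]
\item[(b)] There is a mechanism with $\gamma_{\vw}(M)\ge(4-o(1))/\ln\Delta$. The $o(1)$ term depends only on $\Delta$ and vanishes as $\Delta\to\infty$.
\end{enumerate}
The constant $4$ in (b) is the best possible.
\end{theorem}

\noindent The proof is in Appendix~\ref{app_local}. The idea is that most of the top $k$ users have no neighbor of rank much smaller than $k/\Delta$, and together they have at most $\Delta k$ neighbors. They therefore compete against a total weight of order $\ln\Delta$. In part (a) the mechanism knows neither $\Delta$ nor the graph. In part (b) it uses $\Delta$ to switch off a random set of ranks.

\section{Examples of the Price of Priorities}
\label{sec_examples}

\subsection{Conflict Graphs}

Consider $n=2m$ links $l_1,\dots,l_m,r_1,\dots,r_m$, where $l_i$ conflicts with $r_j$ whenever $i\ne j$; see \cite{LBX11}. This system is $m$-local, and $\one/2\in K$ because each side is an independent set.

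The greedy mechanism scans the links in priority order and schedules each link that conflicts with none already chosen. If $l_i$ and $r_i$ are ranked first, it schedules only these two. Averaging such decisions over $i$ gives the payoff vector $\one/m$. Lemma~\ref{lem_certificate} with $S=N$ then shows that $\gamma_{\vw}(\text{greedy})\le2/m=4/n$. For $100$ links this is $0.04$. From the same rankings RPF achieves at least $0.46$, on this and on every other graph with $100$ links.

\subsection{Cores with Individual Speeds}

Suppose the cores of Section~\ref{sub_multicore} may be given different speeds at the start of each period. Then $K=\{\vx\succeq\zero\mid\sum_ix_i^2\le1\}$, and again $h_k=\sqrt k$. The vector $\vu/\sqrt{\kappa_n}$ shows that $\theta(K)\ge1/\sqrt{\kappa_n}$. Conversely, as in the proof of Theorem~\ref{thm_price}, an optimal $\vx$ satisfies $\theta(K)\kappa_n\le\langle\vu,\vx\rangle\le\sqrt{\kappa_n}$. So the best efficiency ratio is exactly $1/\sqrt{\kappa_n}$, and it tends to zero even for this smooth region.

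\subsection{Polymatroids}

Suppose $K=\{\vx\succeq\zero\mid\sum_{i\in S}x_i\le f(S)\text{ for all }S\}$, where $f$ is monotone and submodular with $f(\emptyset)=0$. The greedy vertex $p_{d_k}(\vd)=f(T_k(\vd))-f(T_{k-1}(\vd))$ satisfies (\ref{eq_inner}) with $\va=\one$ for every $\vq\in K$, so nothing is lost. RPF need not match this. On the simplex $\sum_ix_i\le1$ it gives the top user only $1/\kappa_n$. Thus RPF is optimal in the worst case, but particular systems can admit better mechanisms.

\section{Some Practical Issues}
\label{sec_practical}

Users care about the size of their deficits as well as their long-run averages. Under RPF the mean deficit per user has a bound that depends on the system only through $v$ and the normalized load.

\begin{theorem}
\label{thm_deficit}
Consider a constant requirement $\vq\succ\zero$ with $\rho=\kappa_n\|\vq\|<1$. Under RPF and $\vw$-LDF, for every $\tau\ge1$,
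\[
\frac1\tau\sum_{t=0}^{\tau-1}\frac{\sum_iw_i\,\E[X_i(t)]}{\sum_iw_i}\le\frac{3v}{2}\cdot\frac{\rho}{1-\rho}.
\]
\end{theorem}

\noindent Appendix~\ref{app_deficit} gives the proof. By (\ref{eq_prefix}), such a $\vq$ is also interior to the inner bound of \cite{DdV16}. So the deficit chain is positive recurrent under the assumptions made there on payoffs, requirements and irreducibility.

Our results concern the information that passes between the layers, and they do not remove computational obstacles. RPF solves one concave program over $K$ for each decision that occurs. This is routine when $K$ is given by explicit linear constraints, but optimization over the independent sets of a general conflict graph is hard. If a tractable region $K'$ satisfies $\eta K\subseteq K'\subseteq K$, then RPF on $K'$ has efficiency ratio at least $\eta/\kappa_n$.

Finally, one may ask how much the converse relies on ties. Under the usual queueing recursion, in which requirements are added after service,
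\begin{equation}
\label{eq_queue}
X_i(t)=\bigl[X_i(t-1)-V_i(t)\bigr]^++Q_i(t),
\end{equation}
it does not rely on them at all. Appendix~\ref{app_ties} shows that Theorems~\ref{thm_rpf}--\ref{thm_local} then hold with $\gamma_{\vw}$ defined for any one fixed tie-breaking rule. In this form they apply to any memoryless scheduler that sees only the order of the queue lengths.

\section{Conclusion}
\label{sec_conclusion}

Separating prioritization from resource allocation has a price that is unbounded but grows slowly. A single table of rank weights lets LDF use the fraction $1/\kappa_n$ of any system. No mechanism can guarantee more to LDF against bursty requirements and arbitrary ties. No neutral or monotone mechanism can guarantee more under any prioritization policy, even for constant requirements.

Two questions remain open. One is whether a mechanism that is neither neutral nor monotone can beat $1/\kappa_n$ in the worst case under LDF when requirements are constant. The other is the exact worst-case ratio for monotone mechanisms, which lies between $1/(1+\ln n)$ and $1/\kappa_n$.

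\section{Appendix}

\subsection{Proof of Lemma \ref{lem_inner}}
\label{app_inner}

Condition (\ref{eq_inner}) is preserved when $\vq$ decreases, so we may assume that the rate is $\vq$. We use the Lyapunov function $L(\vx)=\sum_i\alpha_iw_ix_i^2$ of \cite{DdV16}. Let $Y_i(t)=\alpha_iw_iX_i(t)$ and
\[
\vxi(t)=\sum_{s\le t}\bigl(\vQ(s)-\vq-\vV(s)+\vp(\vd(s))\bigr).
\]
By (\ref{eq_slln}), $\vxi(t)=o(t)$ almost surely. Since $\vQ$ and $\vV$ are bounded, squaring (\ref{eq_deficit}) gives a constant $B$ such that
\begin{equation}
\label{eq_drift}
L(\vX(t))-L(\vX(t-1))\le B+2\langle\vY(t-1),\vQ(t)-\vV(t)\rangle .
\end{equation}
Under $\vw$-LDF the numbers $w_iX_i(t-1)$ are nonincreasing along $\vd(t)$. So (\ref{eq_inner}) and (\ref{eq_abel}) give $\langle\vY(t-1),\vq-\vp(\vd(t))\rangle\le0$. Summing (\ref{eq_drift}) over $t$, and then summing by parts,
\begin{align*}
L(\vX(\tau))&\le B\tau+2\sum_{t=1}^{\tau}\langle\vY(t-1),\vxi(t)-\vxi(t-1)\rangle\\
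&=B\tau+2\langle\vY(\tau),\vxi(\tau)\rangle-2\sum_{t=1}^{\tau}\langle\vY(t)-\vY(t-1),\vxi(t)\rangle .
\end{align*}
The increments of $\vY$ are bounded, so the right side is $o(\tau^2)$. Hence $\vX(\tau)=o(\tau)$ almost surely. \qed

\subsection{Proof of Lemma \ref{lem_certificate}}
\label{app_certificate}

Fix $S$, and fix $\gamma'$ with $\gamma<\gamma'<\gamma_{\vw}(M)$. Let $H$ be the convex hull of $\{\vp^S(\vd)\mid\vd\in D(S)\}$. We first show that $H$ does not meet $\gamma K$.

Suppose that $\vnu=\sum_{\vd\in D(S)}\pi_{\vd}\,\vp^S(\vd)$ lies in $\gamma K$ for some probability distribution $\pi$. Define $\vq$ by $q_i=\nu_i+\epsilon/w_i$ for $i\in S$ and $q_i=0$ otherwise. For small $\epsilon>0$ we have $\vq\in\gamma'K$. Consider the requirements
\[
Q_i(t)=V_i(t)+\epsilon/w_i\quad(i\in S),\qquad Q_i(t)=0\quad(i\notin S).
\]
Then $w_iX_i(t)=\epsilon t$ for $i\in S$, and $X_i(t)=0$ for $i\notin S$. So every decision in $D(S)$ is a valid $\vw$-LDF decision in every period. Break ties by drawing the decisions independently from $\pi$. By the strong law the requirement process has rate $\vq$, and it is not fulfilled. This contradicts $\gamma'<\gamma_{\vw}(M)$.

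Since $H$ consists of nonnegative vectors and $K$ is downward closed, $H$ is also disjoint from the closed convex set $\gamma K-\mathbb R_+^n$. As $H$ is compact, there is a nonzero $\vb$ with
\[
\sup_{\vx\in\gamma K-\mathbb R^n_+}\langle\vb,\vx\rangle<\min_{\vx\in H}\langle\vb,\vx\rangle .
\]
The left side is finite, so $\vb\succeq\zero$. Because $K$ contains a strictly positive vector, we can scale $\vb$ so that $\max_{\vx\in K}\langle\vb,\vx\rangle=1$. The left side then equals $\gamma$, and the projection $\vb(S)=\vb^S$ has both required properties. \qed

\subsection{Proof of Theorem \ref{thm_symmetric}}
\label{app_symmetric}

Write $\theta=\theta(K)$. Take a vector attaining $h_k$, set its last $n-k$ coordinates to zero, and average over permutations of the first $k$. By symmetry this shows that
\begin{equation}
\label{eq_flat}
(h_k/k)\,\one^S\in K\qquad\text{whenever }|S|=k .
\end{equation}
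Summing $k-1$ coordinates of this vector gives $h_{k-1}\ge(k-1)h_k/k$. So $h_k/k$ is nonincreasing in $k$.

\medskip\noindent{\bf Part (a).}
Let $\vx$ attain $\theta$. Sorting its coordinates in nonincreasing order does not decrease any partial sum, so we may assume $x_1\ge\dots\ge x_n$. The mechanism $p_{d_k}(\vd)=x_k$ is neutral and monotone. For $\vq\in\theta K$,
\[
\sum_{i\in T_k(\vd)}q_i\le\theta h_k\le x_1+\dots+x_k=\sum_{i\in T_k(\vd)}p_i(\vd).
\]
Lemma~\ref{lem_inner} with $\va=\one$ gives $\gamma_{\vw}(M)\ge\theta$. Equality follows from (b).

\medskip\noindent{\bf Part (b).}
Let $0<\gamma<\gamma_{\vw}(M)$, and take the vectors $\vb(S)$ of Lemma~\ref{lem_certificate}. They are nonzero because $\gamma>0$. We must show that $\gamma\le\theta$.

\emph{Step 1: the levels.} By the minimax theorem there is a probability vector $(\lambda_1,\dots,\lambda_n)$ such that $\sum_k\lambda_k(x_1+\dots+x_k)/h_k\le\theta$ for all $\vx\in K$. Put $\ell_j=\sum_{k\ge j}\lambda_k/h_k$, so that $\ell_1\ge\dots\ge\ell_n\ge\ell_{n+1}=0$. By symmetry,
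\begin{equation}
\label{eq_levels}
\sum_{j=1}^n\ell_j\,x_{d_j}\le\theta\qquad\text{for all }\vx\in K\text{ and }\vd\in D .
\end{equation}

\emph{Step 2: the decision.} The following construction resembles the adaptive greedy algorithm for priority indices \cite{BeN96}. Start with $T_n=N$ and $\vz=\zero$, and perform stages $k=n,n-1,\dots,1$. At the start of stage $k$ we have $|T_k|=k$ and
\begin{equation}
\label{eq_invariant}
z_i\le\ell_{k+1}\qquad\text{for all }i\in T_k .
\end{equation}
Let $\mu_k\ge0$ be the largest number such that $\vz+\mu_k\vb(T_k)$ is at most $\ell_k$ in every coordinate of $T_k$. It exists because $\ell_{k+1}\le\ell_k$ and $\vb(T_k)$ is nonnegative, nonzero and supported on $T_k$. Replace $\vz$ by $\vz+\mu_k\vb(T_k)$. Some $i\in T_k$ now has $z_i=\ell_k$. Set $d_k=i$ and $T_{k-1}=T_k\setminus\{i\}$. Then (\ref{eq_invariant}) holds for stage $k-1$.

Later stages do not change coordinate $d_k$. So we end with a decision $\vd$ such that, for every $k$,
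\[
T_k(\vd)=T_k,\qquad z_{d_k}=\ell_k,\qquad\text{and}\qquad\vz=\sum_j\mu_j\vb(T_j).
\]
In particular $\vd\in D(T_k)$ for every $k$. By (\ref{eq_levels}) and Lemma~\ref{lem_certificate},
\begin{equation}
\label{eq_weight}
\theta\ge\langle\vz,\vp(\vd)\rangle=\sum_k\mu_k\langle\vb(T_k),\vp(\vd)\rangle\ge\gamma\sum_k\mu_k .
\end{equation}

\emph{Step 3: the total weight.} By (\ref{eq_flat}) and Lemma~\ref{lem_certificate}, the coordinates of $\vb(T_j)$ sum to at most $j/h_j$. So stage $j$ adds at most $\mu_j\,j/h_j$ to the sum of the coordinates of $\vz$. On the other hand, by (\ref{eq_invariant}), stages $k,\dots,1$ together raise coordinate $d_j$ from at most $\ell_{k+1}$ to $\ell_j$, for each $j\le k$. Hence, for every $k$,
\[
\sum_{j\le k}\mu_j\frac{j}{h_j}\ge\sum_{j\le k}(\ell_j-\ell_{k+1})=\sum_{j\le k}\lambda_j\frac{j}{h_j}.
\]
Apply (\ref{eq_abel}) with $a_j=(\mu_j-\lambda_j)\,j/h_j$ and $c_j=h_j/j$. This gives $\sum_j\mu_j\ge\sum_j\lambda_j=1$. So (\ref{eq_weight}) yields $\gamma\le\theta$.

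\medskip\noindent{\bf Part (c).}
Let $\gamma=\bar\gamma(M)$. Since $\gamma K\subseteq C_M$, (\ref{eq_flat}) gives
\begin{equation}
\label{eq_best}
\max_{\vd\in D}\sum_{i\in S}p_i(\vd)\ge\gamma h_{|S|}\qquad\text{for every nonempty }S\subseteq N .
\end{equation}
It suffices to find one decision $\vd^*$ that attains this maximum for each of the sets $S=T_k(\vd^*)$. Indeed, the vector with coordinates $x_k=p_{d_k^*}(\vd^*)$ then lies in $K$ and has partial sums at least $\gamma h_k$, so $\gamma\le\theta$.

Suppose that $M$ is monotone, and let $\vd^*$ maximize $\sum_{i\in N}p_i(\vd)$. Fix $S=T_k(\vd^*)$ and any $\vd\in D$. Let $\vd'$ list the users of $S$ first, in their order under $\vd$, and then the other users, in their order under $\vd^*$. For $i\in S$ we have $S_i(\vd')\subseteq S_i(\vd)$, so $p_i(\vd')\ge p_i(\vd)$. For $i\notin S$ we have $S_i(\vd')=S_i(\vd^*)$, so $p_i(\vd')=p_i(\vd^*)$. By the choice of $\vd^*$,
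\[
\sum_{i\in S}p_i(\vd^*)\ge\sum_{i\in S}p_i(\vd')\ge\sum_{i\in S}p_i(\vd),
\]
as required.

If $M$ is neutral we can argue directly. All the vectors $\vp(\vd)$ are permutations of one vector $\vx\in K$, which we take in nonincreasing order. For $|S|=k$ the left side of (\ref{eq_best}) is at most $x_1+\dots+x_k$. So again $\gamma\le\theta$. \qed

\subsection{Proof of Theorem \ref{thm_monotone}}
\label{app_monotone}

We first check that $\vp(\vd)\in K$. Let $g_k=g(T_k(\vd))$. The load is monotone and subadditive, so $1=g_1\le\dots\le g_n\le n$. We have
\[
(1+\ln n)\,\vp(\vd)=\frac{\vs}{g_n}+\sum_{k<n}\Bigl(\frac1{g_k}-\frac1{g_{k+1}}\Bigr)\vs^{T_k(\vd)} .
\]
The load of the right side is at most
\[
1+\sum_{k<n}\Bigl(1-\frac{g_k}{g_{k+1}}\Bigr)\le1+\sum_{k<n}\ln\frac{g_{k+1}}{g_k}\le1+\ln n .
\]
So (\ref{eq_monotone}) defines a mechanism. It is monotone because $g$ is.

Now let $\|\vq\|<1/(1+\ln n)$, and number the users so that $q_1/s_1\ge\dots\ge q_n/s_n$. Given $\vd$ and $k$, let $j$ be the largest index in $T=T_k(\vd)$. Then $(q_j/s_j)\,\vs^T\preceq\vq$ and $S_j(\vd)\cup\{j\}\subseteq T$. Therefore
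\[
q_j\le\frac{s_j\|\vq\|}{g(T)}<\frac{s_j}{(1+\ln n)\,g(T)}\le p_j(\vd).
\]
Take $\alpha_i=R^i$. The sum in (\ref{eq_inner}) is then a polynomial in $R$ with a positive leading coefficient. There are finitely many pairs $(\vd,k)$, so (\ref{eq_inner}) holds for all of them when $R$ is large. Lemma~\ref{lem_inner} gives the first claim.

The second claim follows from Theorem~\ref{thm_symmetric}(c) and the bound $\theta(K_n^*)\le1/\kappa_n$ in the proof of Theorem~\ref{thm_price}. \qed

\subsection{Proof of Theorem \ref{thm_local}}
\label{app_local}

As in the proof of Theorem~\ref{thm_rpf}, a mechanism has $\gamma_{\vw}(M)\ge\gamma$ if
\begin{equation}
\label{eq_goal}
\sum_{i\in T_k(\vd)}\frac{p_i(\vd)}{y_i}\ge\gamma k\qquad\text{for all }\vd,\ k\text{ and all strictly positive }\vy\in K .
\end{equation}
Fix $\vd$, $k$ and $\vy$. Relabel the users so that $d_j=j$, and write $T_j=\{1,\dots,j\}$, with $T_0=\emptyset$. For $A\subseteq N$ let $\Gamma(A)$ consist of the users in $A$ and their neighbors, so that $|\Gamma(A)|\le\Delta|A|$. Put $m=\lfloor\epsilon^2k/\Delta\rfloor$. Then $|\Gamma(T_m)|\le\epsilon^2k$, and hence
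\begin{equation}
\label{eq_removed}
\sum_{i\in\Gamma(T_m)}u_i\le\epsilon\sqrt k .
\end{equation}

We need a local form of (\ref{eq_prefix}). Let $J\subseteq N$, let $\vx$ maximize $\sum_{j\in J}u_j^2\ln x_j$ over $K$, and let $\emptyset\ne A\subseteq J$. By the definition of an interference graph, $\vy^A+\vx^{N\setminus\Gamma(A)}\in K$. The first-order condition at $\vx$, tested against this vector, reads
\[
\sum_{i\in A}u_i^2\,\frac{y_i}{x_i}+\sum_{j\in J\setminus\Gamma(A)}u_j^2\le\sum_{j\in J}u_j^2 .
\]
By the Cauchy--Schwarz inequality it follows that
\begin{equation}
\label{eq_localcs}
\sum_{i\in A}\frac{x_i}{y_i}\ge\frac{\bigl(\sum_{i\in A}u_i\bigr)^2}{\sum_{j\in J\cap\Gamma(A)}u_j^2}.
\end{equation}

\medskip\noindent{\bf Part (a).}
Take $J=N$ and $A=T_k\setminus\Gamma(T_m)$. By (\ref{eq_removed}), $\sum_{i\in A}u_i\ge(1-\epsilon)\sqrt k$. No user of $A$ belongs to $T_m$ or has a neighbor there, so $\Gamma(A)\subseteq\Gamma(T_k)\setminus T_m$. This set has at most $\Delta k-m$ members, all of rank greater than $m$. Using $u_{m+1}\le1$ and (\ref{eq_tanh}),
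\[
\sum_{j\in\Gamma(A)}u_j^2\le\sum_{j=m+1}^{\Delta k}u_j^2\le1+\frac14\ln\frac{\Delta k}{m+1}\le1+\frac12\ln\frac\Delta\epsilon .
\]
Now (\ref{eq_localcs}) gives (\ref{eq_goal}) with the stated ratio.

\medskip\noindent{\bf Part (b).}
We apply the shifting technique of \cite{HoM85} to the logarithms of the ranks. Let $0<\epsilon<1/2$, $a=2\ln(1/\epsilon)$, $W>a$ and $\Lambda=W+a+\ln\Delta$. Draw $\sigma$ uniformly from $[0,\Lambda)$. The \emph{windows} are the intervals $[\sigma+r\Lambda,\ \sigma+r\Lambda+W)$ for $r\in\mathbb Z$. They are separated by gaps of length $a+\ln\Delta$.

Let $J$ be the set of ranks whose logarithm lies in a window. The mechanism uses a vector $\vx(\sigma)$ that maximizes $\sum_{j\in J}u_j^2\ln x_{d_j}$ over $K$, and gives zero to the ranks outside $J$. Only finitely many sets $J$ occur, so $\vp(\vd)=\E[\vx(\sigma)]$ lies in $K$.

With probability $(W-a)/\Lambda$, some window contains the interval $[\ln k-a,\ \ln k]$. Suppose that this happens, and take
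\[
A=\{i\mid\epsilon^2k<i\le k\}\setminus\Gamma(T_m).
\]
Then $A\subseteq J$, and $\sum_{i\in A}u_i\ge(1-2\epsilon)\sqrt k$ by (\ref{eq_removed}). We bound the denominator in (\ref{eq_localcs}) window by window.
\begin{itemize}
\item Ranks in earlier windows are smaller than $\epsilon^2k/\Delta$. They lie in $T_m$, and hence outside $\Gamma(A)$.
\item Ranks in the window that contains $\ln k$ have total weight at most $1+W/4$, by (\ref{eq_tanh}).
\item A rank $j$ in a later window exceeds $\Delta k/\epsilon^2$, so $u_j^2\le1/j\le\epsilon^2/(\Delta k)$. Since $|\Gamma(A)|\le\Delta k$, these ranks contribute at most $\epsilon^2\le1$.
\end{itemize}
So the denominator is at most $2+W/4$. Averaging over $\sigma$ gives (\ref{eq_goal}) with
\[
\gamma=\frac{W-a}{W+a+\ln\Delta}\cdot\frac{(1-2\epsilon)^2}{2+W/4}.
\]
For large $\Delta$ choose $\epsilon=1/\ln\Delta$ and $W=\sqrt{\ln\Delta}$. Then $\gamma=(4-o(1))/\ln\Delta$.

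Finally, the system with region $K^*_\Delta$ is $\Delta$-local. By Theorem~\ref{thm_price}, no mechanism for it has an efficiency ratio above $1/\kappa_\Delta=(4+o(1))/\ln\Delta$. \qed

\subsection{Proof of Theorem \ref{thm_deficit}}
\label{app_deficit}

Let $U_i(t)=\min\{V_i(t),\,X_i(t-1)+q_i\}$ be the part of the payoff that reduces the deficit. Then $X_i(t)=X_i(t-1)+q_i-U_i(t)$, and so $\sum_{t\le\tau}U_i(t)\le\tau q_i$. Write $x_i=X_i(t-1)$ and drop the argument $t$ from $U_i$ and $V_i$. Considering the cases $U_i=V_i$ and $U_i<V_i$ separately gives the equality in
\[
X_i(t)^2=(x_i+q_i-V_i)^2-(V_i-U_i)^2\le x_i^2+2x_i(q_i-V_i)+q_i^2+2vU_i .
\]
The inequality uses $(q_i-V_i)^2\le q_i^2+V_i^2$ and $V_i^2-(V_i-U_i)^2\le2vU_i$.

Apply (\ref{eq_prefix}) with $\vy=\vq/\|\vq\|$. This gives $\sum_{i\in T_k(\vd)}p_i(\vd)/q_i\ge k/\rho$ for all $\vd$ and $k$. By (\ref{eq_abel}), the $\vw$-LDF decision therefore satisfies
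\[
\sum_iw_ix_i\Bigl(1-\frac{p_i(\vd(t))}{q_i}\Bigr)\le-\frac{1-\rho}{\rho}\sum_iw_ix_i .
\]
Multiply the bound on $X_i(t)^2$ by $w_i/q_i$, sum over $i$ and $t\le\tau$, and take expectations. We obtain
\[
0\le\sum_i\frac{w_i}{q_i}\E[X_i(\tau)^2]\le-\frac{2(1-\rho)}{\rho}\sum_{t=0}^{\tau-1}\sum_iw_i\E[X_i(t)]+\tau\sum_iw_i(q_i+2v).
\]
Since $q_i\le v$, the theorem follows. \qed

\subsection{The Queueing Recursion Without Ties}
\label{app_ties}

The proofs of Theorems~\ref{thm_rpf}--\ref{thm_local} use the dynamics in only three places: the inequality $\vX(t)\succeq\sum_{s\le t}(\vQ(s)-\vV(s))$, the drift bound (\ref{eq_drift}), and the unfulfilled requirement process in Appendix~\ref{app_certificate}. The first two also hold under (\ref{eq_queue}). We replace the third by a process that creates no ties after the first period.

Take $S$, $\pi$ and $\vnu$ as in Appendix~\ref{app_certificate}. Fix a deterministic sequence $\vd(2),\vd(3),\dots$ in $D(S)$ with limiting frequencies $\pi$. Let $r_i(t)\in\{1,\dots,n\}$ be the rank of user $i$ in $\vd(t+1)$. Define $Z_i(0)=0$ and, for $t\ge1$,
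\[
Z_i(t)=\frac{\epsilon}{w_i}\Bigl(1+t\cdot1_{\{i\in S\}}-\frac{r_i(t)}{(n+1)^t}\Bigr).
\]
Each $Z_i$ is increasing in $t$, and the numbers $w_iZ_i(t)$ are strictly decreasing along $\vd(t+1)$. Let
\[
Q_i(t)=Z_i(t)-Z_i(t-1)+\min\{V_i(t),Z_i(t-1)\}.
\]
These requirements are nonnegative and bounded. By induction, (\ref{eq_queue}) gives $X_i(t)=Z_i(t)$. So $\vw$-LDF must pick the prescribed decision in every period $t\ge2$.

By the strong law, the rate of user $i\in S$ is $\nu_i+\epsilon/w_i$. The rate of a user $i\notin S$ also exists, because $Z_i(t)\to\epsilon/w_i$, and it is at most $\epsilon/w_i$. For small $\epsilon$ the rate vector therefore lies in $\gamma'K$. The deficits in $S$ grow linearly, so the requirement is not fulfilled. \qed

\end{document}
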